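# Chained Variance Reduction for Minimizing Families of Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection requires minimizing one smooth convex finite sum under many different penalties. We determine, up to logarithmic factors, how many component gradients this takes. Our method arranges the snapshots of SVRG in a multi-scale net. Its complexity is governed by the packing numbers of the set of solutions, which it does not need to know. We prove a lower bound in terms of the same packing numbers, for every family of convex penalties and every randomized algorithm. As a consequence, we obtain the minimax complexity of solving a problem for all values of $k$ hyperparameters, for every $k$, with and without strong convexity.

## 1 Introduction

We study a family of problems that share one finite sum:

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ F_\theta(x)=f(x)+\psi_\theta(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad\theta\in\Theta.\tag1$$

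The penalties $\psi_\theta$ are known closed proper convex functions. In model selection, $f$ is an empirical risk and $\theta$ ranges over the candidate regularizers or constraints. For example, $\psi_\theta(x)=\theta_1\|x\|_1+\frac{\theta_2}2\|x\|^2$ gives the elastic net.

An *$\epsilon$-solution* is a point whose objective value is within $\epsilon$ of the minimum. The *complexity* of a method is the number of gradients $\nabla f_i(x)$ that it evaluates. Operations that involve only the penalties, such as proximal steps, are not counted. We use the following assumptions.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The average $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

Section 5 also treats the case where Assumption 2 fails.

The complexity of a single problem is well understood. Following SAG, SVRG and SAGA [2–4], Nitanda [1] combined acceleration with mini-batch SVRG to treat both strongly and non-strongly convex sums. One of his motivations was that artificial regularization makes model selection harder. Katyusha [5] later reached $\tilde O(n+\sqrt{n\kappa})$, which is optimal up to logarithms [6, 7].

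Work on families has mostly counted the problems that must be solved. Under suitable conditions, $O(\epsilon^{-1/2})$ problems suffice for one hyperparameter [8–10], and $O(\epsilon^{-k/2})$ suffice for $k$ of them [11]. The ridge path can be followed with $\tilde O(1/\epsilon)$ full gradient steps [12]. These schemes spend at least one pass over the data on each problem. Faster rates are known when the solution path has many derivatives [13]. Variance reduction has also been shared along the prefix sums of a data stream [14]. To our knowledge, the complexity of (1) under Assumptions 1 and 2 has not been determined.

We propose *Chained SVRG (CSVRG)*, whose complexity is expressed through the metric

$$\rho(x,y)^2=\mu\|x-y\|^2+\frac1{nL}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2 .$$

Suppose that $T$ problems are requested, possibly adaptively. Let $P(r)$ be the largest number of their minimizers that are pairwise more than $r$ apart in $\rho$. CSVRG solves all $T$ problems with complexity

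$$\tilde O\Big(T\,C_\kappa(\sqrt\epsilon)+\sup_{r\ge\sqrt\epsilon}P(r)\,C_\kappa(r)\Big),\qquad C_\kappa(r)=\min\Big\{\frac{\kappa r^2}\epsilon,\ n+\sqrt{n\kappa}\Big\}.\tag2$$

If the minimizers are more than $256\sqrt\epsilon$ apart, the second term dominates. We show that this term is necessary for every family of penalties, once the loss may depend on additional variables.

Next, let $\Lambda=LD^2/\epsilon$, where $D$ bounds the norms of the minimizers, and let $\kappa\le\Lambda$. We show that solving the problem for all weights of $k$ arbitrary convex penalties has minimax complexity $\tilde\Theta(\Gamma_k(\kappa))$, where

$$\Gamma_k(\kappa)=\begin{cases}n+\sqrt{n\kappa},&k=0,\\ n+\sqrt{n\kappa\Lambda},&k=1,\\ n+\Lambda^{k/2}\min\{\kappa,\sqrt{n\kappa}\},&k\ge2.\end{cases}\tag3$$

Without strong convexity the complexity is $\tilde\Theta(\Gamma_k(\Lambda))$, even if a ridge weight is tuned as well.

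For example, let $\Lambda=n$. The whole ridge path then costs $\tilde O(n)$, against $n^{3/2}$ for a grid. If $\kappa$ is constant, two arbitrary penalties can be tuned at cost $\tilde O(n)$, against $n^2$ for a grid.

Sections 2 and 3 describe the two gradient estimators that we use. Section 4 presents CSVRG and proves (2). Section 5 treats continuous hyperparameters, and Section 6 proves the lower bounds.

## 2 Variance Reduction with Inexact Snapshots

We first fix some notation. The Bregman divergence of $f$ is $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We measure gradients in the scaled norm $|g|=\sqrt{2/\mu}\,\|g\|$. We call $(y,s)$ a *pair* for a penalty $\psi$ if $s\in\partial\psi(y)$. Its *residual* is $R(y,s)=|\nabla f(y)+s|$.

Lemmas 1–3 are proved in the Supplementary Materials.

**Lemma 1.** We have $\rho(x,y)^2\le4B_f(x,y)$. If $x_*$ minimizes $F=f+\psi$, then

$$\rho(y,x_*)^2\le4\big(F(y)-F(x_*)\big)\le R(y,s)^2 .$$

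The first inequality holds for every $y$, and the second for every pair $(y,s)$.

A *snapshot* $(z,g)$ is a point $z$ together with an estimate $g$ of $\nabla f(z)$. Its *error* is $|g-\nabla f(z)|$. The SVRG direction [3, 15] at $y$ is

$$v=g+\frac1b\sum_{a=1}^b\big(\nabla f_{i_a}(y)-\nabla f_{i_a}(z)\big),\tag4$$

where the indices are independent and uniform. By the definition of $\rho$,

$$\mathbb E\,\big|v-\nabla f(y)-(g-\nabla f(z))\big|^2\le\frac{2\kappa}b\,\rho(y,z)^2.\tag5$$

The next lemma shows that a snapshot can be moved a short distance without a pass over the data, and that distances are cheap to estimate.

**Lemma 2.** Fix a snapshot $(z,g)$, a point $y$, and numbers $\beta\in(0,1]$ and $\ell\ge1$.

(a) There is a procedure $\mathrm{Transfer}(z,g,y,\beta,\ell)$ of complexity $O(\min\{n,\kappa\ell/\beta^2\})$ whose output $g'$ satisfies, with probability at least $1-e^{-\ell}$,
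$$|g'-\nabla f(y)|\le|g-\nabla f(z)|+\beta\rho(y,z).$$

(b) Define $\hat\rho$ like $\rho$, but average over a sample $S$ of independent uniform indices instead of over all indices. A sample of size $O(\kappa\ell)$ gives $\frac12\rho(y,z)\le\hat\rho(y,z)\le2\rho(y,z)$ with probability at least $1-e^{-\ell}$.

## 3 Stochastic Recursive Gradient

Section 5 requires small residuals, and a small objective gap is not enough for this. We therefore use a proximal form of SARAH [16]. Let $\eta=1/(65L)$ and $m=\lceil65\kappa\ln64\rceil$. Starting from a pair $(x_0,s_0)$ and a vector $v_0$, for $t=1,\dots,m$ we draw a uniform index $i_t$ and set

$$\begin{aligned}x_t&=\mathrm{prox}_{\eta\psi}(x_{t-1}-\eta v_{t-1}),\\ s_t&=(x_{t-1}-x_t)/\eta-v_{t-1},\\ v_t&=v_{t-1}+\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t-1}).\end{aligned}\tag6$$

Each $(x_t,s_t)$ is a pair for $\psi$.

**Lemma 3.** $\ \big(\mathbb E\,R(x_m,s_m)^2\big)^{1/2}\le\frac14R(x_0,s_0)+\frac54|v_0-\nabla f(x_0)|$.

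## 4 Algorithms

CSVRG keeps a net of snapshots at each of a geometric sequence of scales. It obtains the gradient of a fine snapshot from a coarser one. This is the multilevel Monte Carlo idea of Heinrich and Sindambiwe [17], applied along a chain of nets as in Dudley's method [18]. The nets are grown on demand, as in nearest neighbor search [19]. For a single problem, nested snapshots appear in [20], and the reuse of samples across subproblems appears in [21].

One stage of CSVRG solves a problem approximately from one snapshot. Throughout, $\alpha=10^{-3}$ and $\ell$ is a positive integer.

> **Algorithm 1**$(\psi,z,g)$
>
> Run $\ell+1$ independent trials of the following steps.
>
> 1. Set $y\leftarrow\mathrm{prox}_{\psi/L}(z-g/L)$ and $s\leftarrow L(z-y)-g$.
> 2. Repeat $\lceil\log_2(3\kappa/\alpha)\rceil$ times: compute $v_0$ at $y$ by (4) with $b=\lceil2\kappa/\alpha^2\rceil$, run (6) from $(y,s)$ and $v_0$, and set $(y,s)\leftarrow(x_m,s_m)$.
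> 3. Set $\hat R\leftarrow|\mathrm{Transfer}(z,g,y,\alpha,2\ell+1)+s|$.
>
> Return the pair $(y,s)$ with the smallest $\hat R$.

### 4.1 Analysis of a single stage

**Lemma 4.** Let $x_*$ minimize $f+\psi$. Suppose that $\rho(z,x_*)\le r$ and that $(z,g)$ has error at most $\alpha r$. Then, with probability at least $1-e^{-\ell}$, Algorithm 1 returns a pair with $R(y,s)\le r/50$. Its complexity is $O(\kappa\ell(\ell+\log\kappa))$, whatever the value of $n$.

*Proof.* The complexity can be read off the algorithm. For the rest, scale the objective so that $L=1$, and put $e=g-\nabla f(z)$.

The maps $\mathrm{prox}_\psi$ and $I-\nabla f$ are nonexpansive, and $x_*$ is a fixed point of their composition. Hence the point in step 1 satisfies $\|y-x_*\|\le\|z-x_*\|+\|e\|$. Moreover,
$$\nabla f(y)+s=(z-\nabla f(z))-(y-\nabla f(y))-e.$$
It follows that
$$\|\nabla f(y)+s\|\le\|y-z\|+\|e\|\le2\|z-x_*\|+2\|e\|.\tag7$$
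So the initial residual is at most $2\sqrt2\kappa r+2\alpha r\le3\kappa r$.

Consider one repetition of step 2, starting with residual $R$. Lemma 1 gives $\rho(y,z)\le R+r$. By (5), the root mean square of $|v_0-\nabla f(y)|$ is at most $\alpha(2r+R)$. By Lemma 3, the new residual has root mean square at most
$$\tfrac14R+\tfrac54\alpha(2r+R)\le\tfrac12R+\tfrac52\alpha r.$$
We iterate this bound with Minkowski's inequality. The final residual has root mean square at most $\alpha r+5\alpha r$. Thus a trial ends with $R\le12\alpha r$ with probability at least $3/4$.

Except with probability $4^{-\ell-1}+(\ell+1)e^{-2\ell-1}\le e^{-\ell}$, some trial ends in this way and every call to Transfer succeeds. Then $\hat R$ and $R$ differ by at most $\alpha(2r+R)$ in every trial. The smallest $\hat R$ is therefore at most $15\alpha r$. The returned pair has $R\le17\alpha r/(1-\alpha)\le r/50$. ∎

### 4.2 Multi-scale scheme

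Let $\Theta$ be finite, and let $x_\theta$ minimize $F_\theta$. We are given a point $\bar x$ and a number $\bar r$ such that $\rho(\bar x,x_\theta)\le\bar r$ for all $\theta$. Put $r_j=2^j\sqrt\epsilon$, and let $J\ge1$ be the smallest integer with $r_J\ge\bar r$. For a failure probability $\delta$, set

$$\beta_j=\frac{\alpha}{3J\,2^j},\qquad W=(|\Theta|+1)^{J+1},\qquad\ell=\lceil\ln(3W^2/\delta)\rceil.$$

All randomness is drawn in advance. We draw the sample $S$ of Lemma 2(b), one seed for Algorithm 1 and one for Transfer at each level $j$, and one seed for the final call. These are independent, and every request reuses them.

> **Algorithm 2** (CSVRG)
>
> Compute $\nabla f(\bar x)$, and let $Z_0,\dots,Z_{J-1}$ be empty. Answer each request $\theta$ as follows.
>
> 1. Set $(z,g)\leftarrow(\bar x,\nabla f(\bar x))$.
> 2. For $j=J-1,\dots,0$:
>    - Set $(y,s)\leftarrow$ Algorithm 1$(\psi_\theta,z,g)$, and compute $\nabla f_i(y)$ for $i\in S$.
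>    - If some $(z',g')\in Z_j$ has $\hat\rho(y,z')\le r_j/4$, set $(z,g)\leftarrow(z',g')$.
>    - Otherwise set $(z,g)\leftarrow(y,\mathrm{Transfer}(z,g,y,\beta_j,\ell))$. Store this snapshot in $Z_j$, together with its gradients on $S$.
> 3. Return Algorithm 1$(\psi_\theta,z,g)$.

We use Algorithm 2 when $n>\kappa$. When $n\le\kappa$, CSVRG solves each problem separately, as described at the end of the proof below.

**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$, simultaneously for all $T\ge1$ and all sequences of requests $\theta_1,\dots,\theta_T\in\Theta$. Every answer of CSVRG has residual at most $\sqrt\epsilon$, and hence is an $(\epsilon/4)$-solution. The total complexity is bounded by (2), where $P$ refers to $\{x_{\theta_1},\dots,x_{\theta_T}\}$ and $\tilde O$ hides a polynomial in $\log\big(|\Theta|\kappa(2+\bar r^2/\epsilon)/\delta\big)$.

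*Proof.* Suppose first that $n>\kappa$.

*The good event.* The points that the algorithm visits depend on $S$ and on earlier requests. However, each of them has at most $J$ ancestors, so we can list all possibilities in advance.

Assign the snapshot $(\bar x,\nabla f(\bar x))$ to the empty word. Consider a word $(\vartheta_{J-1},\dots,\vartheta_j)$ over $\Theta$. Its snapshot is obtained from that of $(\vartheta_{J-1},\dots,\vartheta_{j+1})$ by running Algorithm 1 with $\psi_{\vartheta_j}$ and then Transfer, using the seeds of level $j$. By induction, every snapshot used by Algorithm 2 belongs to a word, and so does every point $y$ computed in step 2.

The snapshot of a word is independent of $S$ and of all later seeds. So we may apply Lemmas 2(a) and 4 to each of the at most $W$ combinations of a word and a request. Here Lemma 4 fails only if its hypothesis holds and its conclusion does not. We may also apply Lemma 2(b) to each pair of words. With probability at least $1-3W^2e^{-\ell}\ge1-\delta$, none of these applications fails. We work on this event.

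*Accuracy.* We claim that after level $j$ of any request $\theta$, the current snapshot satisfies
$$\rho(z,x_\theta)\le r_j,\qquad|g-\nabla f(z)|\le\frac{J-j}J\,\alpha r_0.\tag8$$
We use induction over the requests and, within a request, over the levels. The initial snapshot satisfies (8) with $j=J$. If (8) holds for $j+1$, Lemmas 4 and 1 give $\rho(y,x_\theta)\le r_j/25$.

If a stored snapshot $(z',g')$ is chosen, then $\rho(z',x_\theta)\le r_j/2+r_j/25\le r_j$. Its error was bounded when it was stored. Otherwise $\rho(y,z)\le3r_j$, so Transfer increases the error by at most $3\beta_jr_j=\alpha r_0/J$. This proves (8). By Lemma 4, the answer has residual at most $r_0/50$.

*Complexity.* Apart from the calls to Transfer in step 2, each request costs $\tilde O(\kappa)=\tilde O(C_\kappa(\sqrt\epsilon))$. The comparisons with $Z_j$ use only stored gradients.

Two points of $Z_j$ are more than $r_j/4$ apart in $\hat\rho$, and hence more than $r_j/8$ apart in $\rho$. Each is within $r_j/25$ of a requested minimizer. Since $\frac18-\frac2{25}>\frac1{32}$, we get
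$$|Z_j|\le P(r_j/32)\le T.$$
An insertion into $Z_j$ costs $\tilde O(\min\{n,\kappa4^j\})$. So the levels $j<5$ are covered by the first term of (2). Each level $j\ge5$ is covered by the second term, with $r=r_j/32$. The second term is at least $n$, so it also covers the computation of $\nabla f(\bar x)$.

*The case $n\le\kappa$.* Scale so that $L=1$. Let $F=f+\psi$ with $\psi$ convex. Theorem 4.1 of [5] states that $E$ epochs of Katyusha$^{\rm ns}$, each of complexity $O(n)$, started at $y$ give an expected objective gap of
$$O\Big(\frac{F(y)-F(x_*)}{E^2}+\frac{\|y-x_*\|^2}{nE^2}\Big).$$
By strong convexity, $O(\sqrt{n\kappa})$ gradients halve the expected gap.

We start with one proximal gradient step from $\bar x$, whose residual is at most $3\kappa\bar r$ by (7). We then restart Katyusha$^{\rm ns}$, with seeds fixed in advance, until the expected gap is at most $\epsilon\delta/(4\kappa|\Theta|)$. With probability at least $1-\delta$, the gap is at most $\epsilon/(4\kappa)$ for every $\theta$.

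A last proximal gradient step from $y$ to $y^+$ decreases the objective by at least $\frac12\|y-y^+\|^2$. By the first inequality of (7), it gives a pair with residual at most $\sqrt\epsilon$. Each request costs $\tilde O(\sqrt{n\kappa})=\tilde O(C_\kappa(\sqrt\epsilon))$. ∎

## 5 Continuous Hyperparameters

We now consider $F_\lambda=f+\langle\lambda,h\rangle$, where $h=(h_1,\dots,h_k)$ and $\lambda$ ranges over $I=[\lambda_{\min},\lambda_{\max}]^k$ with $\lambda_{\min}>0$. A method *solves the family* if, after its last gradient evaluation, it can produce an $\epsilon$-solution for every parameter value. From now on constants may depend on $k$, and we assume $\Lambda=LD^2/\epsilon\ge2$.

**Assumption 3.** Each $h_j:\mathbb R^d\to[0,\infty)$ is convex and $h_j(0)=0$. For every $\lambda\in[0,\infty)^k$, the function $F_\lambda$ has a minimizer of norm at most $D$.

The solution may change quickly with $\lambda$, so a uniform grid in $\lambda$ is wasteful. We place the grid in Minty's parametrization [22], in the spirit of Dudley's approximation of convex bodies [23]. A topological argument then shows that no value of $\lambda$ is missed, although all solutions are inexact.

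**Lemma 5.** Let Assumptions 1 and 2 hold, and let an upper bound on $f(0)-\min f$ be given. Let $h_1,\dots,h_K$ be finite, nonnegative, convex, and zero at the origin. Let $\Delta_j>0$ be such that $h_j(y)\le\Delta_j$ whenever $y$ is an $\epsilon$-solution for some $\lambda\in[1,2]^K$. Then, with probability at least $1-\delta$, we obtain $(\epsilon/2)$-solutions for all $\lambda\in[1,2]^K$ with complexity
$$\tilde O\Big(\sup_{r\ge\sqrt\epsilon}C_\kappa(r)\prod_{j=1}^K\Big(1+\frac{\sqrt{\Delta_j}}r\Big)\Big).$$

*Proof.* For $K=0$ this is Theorem 1 with one request. Let $K\ge1$, and let $\Pi$ be the projection of $\mathbb R$ onto $[1,2]$. For $\theta\in[0,2]^K$ define
$$\psi_\theta(x)=\sum_j\int_0^{h_j(x)}\Pi\Big(\theta_j+\frac t{\Delta_j}\Big)dt,\qquad\lambda_j(\theta,x)=\Pi\Big(\theta_j+\frac{h_j(x)}{\Delta_j}\Big).$$
Each term of $\psi_\theta$ is an increasing, differentiable, convex function of $h_j$. So $\psi_\theta$ is convex, and $\partial\psi_\theta(x)=\sum_j\lambda_j(\theta,x)\,\partial h_j(x)$. Thus a pair $(y,s)$ for $\psi_\theta$ is also a pair for the penalty $\langle\lambda(\theta,y),h\rangle$, with the same residual.

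Take any $(\theta,x)$ and $(\theta',x')$, and put $\lambda=\lambda(\theta,x)$ and $\lambda'=\lambda(\theta',x')$. Since $\Pi$ is monotone and 1-Lipschitz,
$$(\lambda_j-\lambda'_j)^2\le(\lambda_j-\lambda_j')\Big(\theta_j-\theta_j'+\frac{h_j(x)-h_j(x')}{\Delta_j}\Big).$$
Using $ab-a^2\le b^2/4$, we obtain
$$-\langle\lambda-\lambda',h(x)-h(x')\rangle\le\frac14\sum_j\Delta_j(\theta_j-\theta_j')^2.\tag9$$

*Complexity.* Let $x=x_\theta$ and $x'=x_{\theta'}$. These points minimize $F_\lambda$ and $F_{\lambda'}$, respectively. The left side of (9) equals
$$[F_\lambda(x')-F_\lambda(x)]+[F_{\lambda'}(x)-F_{\lambda'}(x')],$$
which is at least $\rho(x,x')^2/2$ by Lemma 1. Therefore $P(r)=O\big(\prod_j(1+\sqrt{\Delta_j}/r)\big)$.

Let $\Theta$ be a product grid in $[0,2]^K$ that includes the endpoints, has mesh at most $\sqrt{\epsilon/(K\Delta_j)}$ in coordinate $j$, and has $O\big(\prod_j(1+\sqrt{\Delta_j/\epsilon})\big)$ points. By Lemma 1, $\rho(0,x_\theta)^2\le4(f(0)-\min f)$. We take $\bar x=0$ and request every $\theta\in\Theta$. Theorem 1 gives the stated complexity.

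*Interpolation.* Let $y_\theta$ be the answer to $\theta$, and put $\lambda^\theta=\lambda(\theta,y_\theta)$. By Lemma 1, $y_\theta$ is an $(\epsilon/4)$-solution for $F_{\lambda^\theta}$. Hence $0\le h_j(y_\theta)\le\Delta_j$. It follows that $\lambda_j^\theta=1$ when $\theta_j=0$, and $\lambda_j^\theta=2$ when $\theta_j=2$.

Extend $\theta\mapsto\lambda^\theta$ multilinearly to the cells of the grid. The extension is continuous, and its $j$-th coordinate equals 1 and 2 on the two faces orthogonal to axis $j$. By the Poincaré–Miranda theorem, such a map takes every value in $[1,2]^K$. So each $\lambda\in[1,2]^K$ is a convex combination $\sum_\theta\omega_\theta\lambda^\theta$ over the vertices of one cell. We output $y=\sum_\theta\omega_\theta y_\theta$. By convexity,
$$\begin{aligned}F_\lambda(y)&\le\sum_\theta\omega_\theta F_{\lambda^\theta}(y_\theta)+\sum_\theta\omega_\theta\langle\lambda-\lambda^\theta,h(y_\theta)\rangle\\&=\sum_\theta\omega_\theta F_{\lambda^\theta}(y_\theta)-\frac12\sum_{\theta,\theta'}\omega_\theta\omega_{\theta'}\langle\lambda^\theta-\lambda^{\theta'},h(y_\theta)-h(y_{\theta'})\rangle.\end{aligned}$$
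The function $\lambda\mapsto\min F_\lambda$ is concave, so the first term is at most $\min F_\lambda+\epsilon/4$. By (9), the second term contributes at most $\epsilon/8$. ∎

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $k\ge0$.

(a) Under Assumption 2, the family $\{F_\lambda:\lambda\in I\}$ can be solved with complexity $\tilde O(\Gamma_k(\kappa))$.

(b) Without Assumption 2, the larger family $\{F_\lambda+\frac\nu2\|\cdot\|^2:\lambda\in I,\ \nu\in[0,L]\}$ can be solved with complexity $\tilde O(\Gamma_k(\Lambda))$.

Both statements hold with probability at least $1-\delta$. The notation $\tilde O$ hides powers of the logarithms of $\Lambda$, $\lambda_{\max}/\lambda_{\min}$, $1/\delta$ and, in (a), $\kappa$.

*Proof.* Scale so that $L=D=1$. Then $\epsilon=1/\Lambda\le\frac12$ and $f(0)-\min f\le\frac12$. We first check that
$$\sup_{r\ge\sqrt\epsilon}(1+1/r)^kC_\kappa(r)=\Theta(\Gamma_k(\kappa)).\tag{10}$$
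The left side has the order of $n+\sqrt{n\kappa}+\sup_{r\ge\sqrt\epsilon}r^{-k}C_\kappa(r)$, which settles $k=0$. For $k\ge2$, the function $r^{-k}C_\kappa(r)$ is nonincreasing, so its supremum is at $r=\sqrt\epsilon$. For $k=1$, the supremum is at $r^2=\epsilon\max\{1,(n+\sqrt{n\kappa})/\kappa\}$ and has order $\sqrt{n\kappa\Lambda}$. This proves (10).

(a) Cover $I$ by polylogarithmically many boxes $\prod_j[a_j,2a_j]$, and divide $\delta$ among them. In each box, replace $h_j$ by $a_jh_j$. An $\epsilon$-solution $y$ satisfies
$$h_j(y)\le F_\lambda(y)-\min f\le f(0)+\epsilon-\min f\le1.$$
The claim follows from Lemma 5 with $\Delta_j=1$, and from (10).

(b) An $(\epsilon/2)$-solution for $\nu=\epsilon$ is an $\epsilon$-solution for every $\nu\le\epsilon$, by Assumption 3. Cover $[\epsilon,1]$ by $O(\log\Lambda)$ intervals $[2a,3a]$ with $\epsilon/2\le a\le1/2$. On each interval, add $\frac a2\|x\|^2$ to every $f_i$, and treat $h_{k+1}(x)=\frac a2\|x\|^2$ as one more penalty. The condition number is at most $2/a$.

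Every minimizer with a positive ridge weight has norm at most 1. By strong convexity, an $\epsilon$-solution therefore has $h_{k+1}\le a+2\epsilon\le5a$. In view of Lemma 5 and (10), it suffices to show that
$$(1+\sqrt a/r)\,C_{1/a}(r)=O(C_\Lambda(r))\qquad\text{for }r\ge\sqrt\epsilon.$$
For $r\ge\sqrt a$, this follows from $1/a\le2\Lambda$. For $r<\sqrt a$,
$$\frac{\sqrt a}r\,C_{1/a}(r)=\min\Big\{\frac r{\epsilon\sqrt a},\ \frac{n\sqrt a}r+\frac{\sqrt n}r\Big\}\le\min\{\Lambda,2\sqrt{n\Lambda}\}\le2C_\Lambda(r).$$
Here we used $\min\{u,v+w\}\le\sqrt{uv}+w$. ∎

Table 1 compares these bounds with the cost of running Katyusha at each point of a grid of optimal size. The change of behavior at $k=2$ is analogous to a threshold in parametric integration [17].

**Table 1.** Complexity of solving the whole family, without logarithmic factors. The last column is optimal by Theorem 4.

| Convexity | Penalties | Grid with Katyusha | CSVRG |
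|---|---|---|---|
| General convex, ridge weight also tuned | $k=0$ | $n\sqrt\Lambda$ | $n+\sqrt{n\Lambda}$ |
| | $k=1$ | $n\Lambda$ | $n+\sqrt n\,\Lambda$ |
| | $k\ge2$ | $n\Lambda^{(k+1)/2}$ | $n+\Lambda^{(k+1)/2}\sqrt{\min\{n,\Lambda\}}$ |
| Strongly convex, $\kappa\le\Lambda$ | $k=1$ | $\sqrt\Lambda\,(n+\sqrt{n\kappa})$ | $n+\sqrt{n\kappa\Lambda}$ |
| | $k\ge2$ | $\Lambda^{k/2}(n+\sqrt{n\kappa})$ | $n+\Lambda^{k/2}\min\{\kappa,\sqrt{n\kappa}\}$ |

## 6 Lower Bounds

In this section a query returns the value and the gradient of one component at one point. Algorithms may be randomized and may query anywhere. We show that any instance of (1) can be extended, with its penalties unchanged, to an instance that is as hard as (2) predicts.

**Theorem 3.** Let $f$ satisfy Assumptions 1 and 2. Let $\psi_1,\dots,\psi_N$ be any penalties such that the minimizers $x_t$ of $f+\psi_t$ are pairwise more than $r$ apart in $\rho$, where $r\ge256\sqrt\epsilon$. Then there are a dimension $d'$ and a random finite sum $\tilde f(x,y)$ on $\mathbb R^d\times\mathbb R^{d'}$, with $n$ components, that has the following properties.

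(i) It satisfies Assumptions 1 and 2 with constants $3L$ and $\mu/2$.

(ii) We have $f(x)\le\tilde f(x,y)$ and $\tilde f(x,0)\le f(x)+r^2$. For any penalty $\psi$, the minimizer of $\tilde f(x,y)+\psi(x)$ has $\|y\|=O(\sqrt{\epsilon/\mu}+r/\sqrt L)$.

(iii) The minimizer of $\tilde f(x,y)+\psi_t(x)$ has the form $z_t=(x_t,y_t)$. In the metric of $\tilde f$, we have $\tilde\rho(z_t,z_{t'})=O(\rho(x_t,x_{t'}))$.

(iv) For an absolute constant $c>0$, an algorithm that makes at most $cN\,C_\kappa(r)$ queries returns $\epsilon$-solutions of all $N$ problems with probability at most $1/10$. This holds even if the algorithm knows $f$.

The hard pieces are maxima of random linear functions [24], smoothed by a Moreau envelope as in [25] and spread over the components as in [6, 7]. We confine the pieces of different problems to disjoint regions, much as disjoint caps are used to bound the entropy of convex functions [26]. As a result, one query helps with only one problem.

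*Proof.* Scale so that $L=\frac12$, and put $\sigma=\mu/2=1/(4\kappa)$. For a closed proper convex function $\phi$, let
$$\mathrm{env}\,\phi(z)=\min_{z'}\Big\{\phi(z')+\tfrac12\|z-z'\|^2\Big\}.$$
This function is convex and 1-smooth, and its gradient is $z-\mathrm{prox}_\phi(z)$.

*Step 1: disjoint regions.* The function $f^0=f-\frac\sigma2\|\cdot\|^2$ is convex and $\frac12$-smooth, and $B_f\le2B_{f^0}$. Its conjugate is 2-strongly convex. So $q=\big((f^0)^*-\frac12\|\cdot\|^2\big)^*$ is finite, convex and 1-smooth, and $\mathrm{env}\,q=f^0$. Put $g_t=\nabla f^0(x_t)$ and $p_t=x_t-g_t$, so that $\nabla q(p_t)=g_t$. Define
$$q_t(p)=q(p_t)+\langle g_t,p-p_t\rangle,\qquad E_t=\{p:\ q(p)-q_t(p)\le r^2/64\}.$$

Let $p\in E_t$, and put $g=\nabla q(p)$ and $x=p+g$. Since $f^0(x)=q(p)+\frac12\|g\|^2$, we have
$$B_{f^0}(x,x_t)=B_q(p,p_t)+\tfrac12\|g-g_t\|^2\le2B_q(p,p_t).$$
Lemma 1 gives $\rho(x,x_t)^2\le16B_q(p,p_t)\le r^2/4$. The point $x$ depends only on $p$. By the triangle inequality, the sets $E_t$ are pairwise disjoint.

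*Step 2: the instance.* Set
$$n'=\min\{n,\lfloor2^{-16}\kappa r^2/\epsilon\rfloor\},\qquad w=\frac{\lfloor n/n'\rfloor}n,\qquad A=1+\frac w\sigma,\qquad m=\lceil\sqrt A/2\rceil,$$
$$G^2=\frac{128\,\epsilon\sigma m}w,\qquad H=G^2\Big(\frac Am+m+1\Big),\qquad Y=17\sqrt{\epsilon/\sigma}+G.$$
Then $n'\ge1$, $\frac1{2n'}\le w\le\frac1{n'}$, and $m\le\sqrt A$. Consequently,
$$G^2\le H\le384\epsilon\Big(1+\frac\sigma w\Big)\le384\epsilon\Big(1+\frac{n'}{2\kappa}\Big)\le\frac{r^2}{64},\tag{11}$$
$$n'm\ge\tfrac12\sqrt{n'^2+2\kappa n'}=\Omega(C_\kappa(r)).\tag{12}$$

A *label* is a triple $e=(t,i,j)$ with $1\le t\le N$, $1\le i\le n'$ and $1\le j\le m$. The variable $y$ has one block $y^{(e)}\in\mathbb R^M$ for each label, where $M$ is chosen in Step 5. Let $u_e$ be supported on block $e$, with independent uniform entries $\pm1/\sqrt M$. These vectors are independent and orthonormal. The *piece* with label $(t,i,j)$ is the affine function
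$$a_{tij}(x,y)=q_t(x)+H-2jG^2+G\langle u_{tij},y\rangle.$$

Let $\iota(y)$ be $0$ if $\|y\|\le Y$, and $+\infty$ otherwise. Define
$$\phi_0(x,y)=q(x)+\iota(y),\qquad\phi_i(x,y)=\max\Big\{q(x),\ \max_{t,j}a_{tij}(x,y)\Big\}+\iota(y).$$
For each $i=1,\dots,n'$, we let $\lfloor n/n'\rfloor$ components of $\tilde f$ equal $\mathrm{env}\,\phi_i+\frac\sigma2\|\cdot\|^2$. The remaining components use $\phi_0$. Property (i) follows.

We have $\phi_i(x,y)\ge q(x)$ and $\phi_i(x,0)\le q(x)+H$, which gives the two inequalities in (ii). At a minimizer, $\nabla_y\tilde f=0$. This says that $(1+\sigma)y$ is an average of the $y$-parts of proximal points, so $\|y\|\le Y$. Property (ii) follows.

*Step 3: the minimizers.* Put
$$\pi_j=\frac1m+\frac{m+1-2j}A,\qquad\gamma_j=\frac{wG\pi_j}\sigma,\qquad y_t=-\sum_{i,j}\gamma_ju_{tij}.$$
The weights $\pi_j$ sum to 1. They lie in $[\frac1{2m},\frac3{2m}]$, because $m-1\le\sqrt A/2$ and $m\le\sqrt A$. Hence
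$$\frac{16\epsilon}{\sigma n'm}\le\gamma_j^2\le\frac{288\epsilon}{\sigma n'm},\qquad\|y_t\|\le17\sqrt{\epsilon/\sigma}.\tag{13}$$

Fix $t$ and $i\ge1$, and consider $z'=(p_t,y')$ with $y'=y_t-G\sum_j\pi_ju_{tij}$. Then $\|y'\|\le Y$ and $\langle u_{tij},y'\rangle=-AG\pi_j$. So, for every $j$,
$$a_{tij}(z')=q(p_t)+H-G^2(2j+A\pi_j)=q(p_t).$$
For $t'\ne t$ we have $a_{t'ij}(z')<q_{t'}(p_t)+H<q(p_t)$, because $p_t\notin E_{t'}$.

Thus all the pieces $a_{tij}$, $1\le j\le m$, attain the maximum in $\phi_i$ at $z'$. With $z_t=(x_t,y_t)$, this gives
$$z_t-z'=\sum_j\pi_j\nabla a_{tij}\in\partial\phi_i(z').$$
So $z'=\mathrm{prox}_{\phi_i}(z_t)$ and $\nabla\,\mathrm{env}\,\phi_i(z_t)=(g_t,G\sum_j\pi_ju_{tij})$. Also $\nabla\,\mathrm{env}\,\phi_0(z_t)=(g_t,0)$. Averaging over the components gives $\nabla\tilde f(z_t)=(\nabla f(x_t),0)$. Therefore $z_t$ minimizes $\tilde f+\psi_t$.

These formulas and (13) also give $\tilde\rho(z_t,z_{t'})^2=O(\rho(x_t,x_{t'})^2+\epsilon+G^2)$. Both $\epsilon$ and $G^2$ are at most $r^2$, so (iii) holds.

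*Step 4: a query reveals at most one vector.* Put $\xi=G/(5Y)\le\frac15$. Let $U$ be a set of labels, and let $z=(x,y)$ satisfy
$$|\langle u_e,y\rangle|\le\xi\|y^{(e)}\|\qquad\text{for all }e\notin U.\tag{14}$$
We claim that at most one piece with label outside $U$ attains the maximum in $\phi_i$ at $(x',y')=\mathrm{prox}_{\phi_i}(z)$.

The optimality condition of the proximal step gives
$$(1+\tau)y'=y-G\sum_e\zeta_eu_e,\qquad\tau\ge0,\quad\zeta_e\ge0,\quad\sum_e\zeta_e\le1.$$
Thus $\|y\|\le(1+\tau)Y+G\le2(1+\tau)Y$. For $e\notin U$, (14) then yields $-1.4G\le\langle u_e,y'\rangle\le0.4G$. So for $(t,i,j)\notin U$,
$$-(2j+1.4)G^2\le a_{tij}(x',y')-q_t(x')-H\le-(2j-0.4)G^2.$$
If this piece attains the maximum, then $q(x')\le q_t(x')+H$, and so $x'\in E_t$ by (11). By Step 1, this determines $t$. For that $t$, the intervals above are disjoint for different $j$. Only the smallest $j$ with $(t,i,j)\notin U$ can attain the maximum, which proves the claim.

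Deleting the other pieces outside $U$ does not change $\phi_i$ near $(x',y')$. By convexity, it changes neither the proximal point nor the answer to the query.

*Step 5: conclusion.* Fix the random choices of the algorithm, and suppose that it makes at most $Q=\lfloor Nn'm/2\rfloor$ queries. A *script* is a list $(e_1,\dots,e_s)$, with $s\le Q$, whose entries are labels or blanks. To *replay* it, we run the algorithm and answer its $l$-th query using only the pieces with labels among $e_1,\dots,e_l$. After $s$ answers, the algorithm produces its next query or its $N$ outputs. If it has stopped earlier or is undefined on these answers, we say that it produces nothing.

A point produced by a script is independent of $u_e$ for every label $e$ outside the script. By Hoeffding's inequality, it violates the inequality in (14) for that $e$ with probability at most $2\exp(-M\xi^2/2)$. The numbers of scripts, points and labels do not depend on $M$. So for $M$ large enough, with probability at least $9/10$, every point produced by every script satisfies (14), with $U$ the set of labels of that script.

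On this event the true run is the replay of some script. Indeed, suppose that this holds for the first $s$ queries. The next query satisfies (14). By Step 4, appending one label or a blank to the script reproduces the true answer.

The final script has at most $Nn'm/2$ labels. So for some $t$, at least $n'm/2$ of the labels $e=(t,i,j)$ lie outside it. Let $\hat z=(\hat x,\hat y)$ be the output for problem $t$. For each of these labels, (14) gives
$$\|\hat y^{(e)}-y_t^{(e)}\|^2\ge\|\hat y^{(e)}\|^2-2\xi\gamma_j\|\hat y^{(e)}\|+\gamma_j^2\ge(1-\xi^2)\gamma_j^2\ge\gamma_j^2/2.$$
By strong convexity and (13), the objective gap of $\hat z$ is at least
$$\frac\sigma2\cdot\frac{n'm}2\cdot\frac{8\epsilon}{\sigma n'm}=2\epsilon.$$
Together with (12), this proves (iv). ∎

Suppose that the minimizers of a finite family are pairwise more than $256\sqrt\epsilon$ apart, and let $\mathcal E=\sup_{r\ge\sqrt\epsilon}P(r)C_\kappa(r)$. Choose $r\ge256\sqrt\epsilon$ that attains at least half of $\mathcal E$, and apply Theorem 3 to a largest packing at that scale. The resulting problems need $\Omega(\mathcal E)$ queries. By (iii) and Theorem 1, CSVRG solves the same problems with $\tilde O(\mathcal E)$ queries. In this sense (2) is tight for every such family.

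For $n\le\kappa$, Theorem 3 is a direct sum theorem. In the worst case, $N$ separated problems cost $N$ times as much as one, so warm starts save at most logarithmic factors.

**Theorem 4.** Fix $k\ge0$, and let $\lambda_{\max}\ge2\lambda_{\min}$. Let $n\ge1$ and $\kappa_0\le\kappa\le\Lambda$, where $\kappa_0$ is an absolute constant. An algorithm that solves $\{F_\lambda:\lambda\in I\}$ with probability at least $2/3$, for every instance of any dimension that satisfies Assumptions 1–3, needs $\Omega(\Gamma_k(\kappa))$ queries. In particular, without Assumption 2 it needs $\Omega(\Gamma_k(\Lambda))$ queries.

*Proof.* Scale so that $L=D=1$. It suffices to build instances whose constants $L$, $\mu$ and $D$ are correct up to absolute factors. Indeed, we can compensate by rescaling and by reducing $\kappa$ and $\Lambda$ by absolute factors, and this changes $\Gamma_k$ only by a constant factor.

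For $k\ge1$, take $d=k$ and
$$f_i(x)=\frac12\Big\|x-\frac{\mathbf 1}{\sqrt k}\Big\|^2,\qquad h_j(x)=\frac{|x_j|}{2\sqrt k\,\lambda_{\min}}.$$
We regard $f$ as $\mu$-strongly convex with $\mu=1/\kappa$. As $\lambda$ ranges over $[\lambda_{\min},2\lambda_{\min}]^k$, the minimizers $x_\lambda$ fill the cube $[0,\frac1{2\sqrt k}]^k$. Since $\rho(x,x')\ge\|x-x'\|$, we can choose $\Omega(r^{-k})$ of them pairwise more than $r$ apart. For $k=0$, take $f_i(x)=x^2/2$ on $\mathbb R$ and a single problem.

Apply Theorem 3 with $256\sqrt\epsilon\le r\le1$. We check Assumption 3. By (ii), for every $\lambda\ge0$ the minimizer $(x,y)$ of the new problem has $F_\lambda(x)\le F_\lambda(x_\lambda)+1$. Since $F_\lambda$ is 1-strongly convex and $\|x_\lambda\|\le1$, we get $\|x\|\le1+\sqrt2$. Also $\|y\|=O(\sqrt{\kappa/\Lambda}+1)=O(1)$. So $\Omega(r^{-k}C_\kappa(r))$ queries are necessary for each such $r$.

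In addition, $n/4$ queries are necessary. Take $h=0$ and $f_i(x)=x^2/2$ on $\mathbb R$, and add $\pm nx$ to one component, choosing the component and the sign uniformly. With at most $n/4$ queries, that component is found with probability at most $1/4$. No point is an $\epsilon$-solution for both signs, so the success probability is at most $5/8$.

These two bounds dominate the left side of (10) up to a constant. For $r<256\sqrt\epsilon$, compare with $r=256\sqrt\epsilon$. For $r>1$, use $C_\kappa(r)\le n+\sqrt{n\kappa}=O(n+C_\kappa(1))$. The last claim of the theorem is the case $\kappa=\Lambda$. ∎

## 7 Conclusion

The cost of minimizing one finite sum under many penalties is governed by the packing numbers of the solutions in the metric $\rho$. This gives the minimax complexity of tuning any fixed number of penalty weights.

Our bounds match only up to logarithmic factors, and they count gradient evaluations rather than memory or arithmetic. The hard instances are high-dimensional and have no smoothness beyond Assumption 1. Special losses, such as those of linear models, may allow faster methods.

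# Supplementary Materials

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Strong convexity gives $\mu\|x-y\|^2\le2B_f(x,y)$. Convexity and smoothness give $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LB_{f_i}(x,y)$. Averaging over $i$ and adding the two bounds proves $\rho^2\le4B_f$.

Since $-\nabla f(x_*)\in\partial\psi(x_*)$, we have $B_f(y,x_*)\le F(y)-F(x_*)$. Finally, $\nabla f(y)+s$ is a subgradient of the $\mu$-strongly convex function $F$ at $y$. Hence
$$F(y)-F(x_*)\le\frac{\|\nabla f(y)+s\|^2}{2\mu}=\frac{R(y,s)^2}4.\qquad∎$$

*Proof of Lemma 2.* (a) We use the median trick of [27]. Draw $\lceil8\ell\rceil$ independent copies of (4) with $b=\lceil72\kappa/\beta^2\rceil$, and put $\tau=\beta\rho(y,z)/3$. By (5), each copy is within $\tau$ of its mean, in the norm $|\cdot|$, with probability at least $3/4$. By Hoeffding's inequality, more than half of the copies are this close with probability at least $1-e^{-\ell}$.

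For each copy, take the smallest ball around it that contains more than half of the copies. Return the copy whose ball is smallest. That ball has radius at most $2\tau$, and it contains a copy within $\tau$ of the mean. So the output is within $3\tau$ of $\nabla f(y)+g-\nabla f(z)$, as required. If this procedure would cost more than $n$ gradients, we return $\nabla f(y)$ instead.

(b) Assume $y\ne z$. For a uniform index $i$, the variable
$$\mu\|y-z\|^2+\tfrac1L\|\nabla f_i(y)-\nabla f_i(z)\|^2$$
has mean $\rho(y,z)^2$ and lies in $[0,(1+\kappa)\rho(y,z)^2]$. By the multiplicative Chernoff bound, its sample average is between $\frac12$ and $\frac32$ times the mean, except with probability $2\exp\big(-|S|/(12(1+\kappa))\big)$. ∎

## B Recursive gradient analysis

*Proof of Lemma 3.* Scale so that $L=1$. Put
$$u_t=\frac{x_{t-1}-x_t}\eta,\qquad d_t=v_t-v_{t-1},\qquad w_t=v_t+s_t,\qquad e_t=v_t-\nabla f(x_t).$$
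By (6), $w_t=u_t+d_t$ and $w_{t-1}=u_t+(s_{t-1}-s_t)$. Monotonicity of $\partial\psi$ gives $\langle s_{t-1}-s_t,u_t\rangle\ge0$. Hence $\|u_t\|\le\|w_{t-1}\|$.

Let $\mathbb E_t$ be the expectation over $i_t$. Note that $x_t$ does not depend on $i_t$. Strong convexity of $f$ and co-coercivity of each $\nabla f_i$ give
$$-\mathbb E_t\langle d_t,u_t\rangle=\frac1\eta\langle\nabla f(x_t)-\nabla f(x_{t-1}),x_t-x_{t-1}\rangle\ge\max\Big\{\eta\mu\|u_t\|^2,\ \frac1\eta\mathbb E_t\|d_t\|^2\Big\}.$$
We expand $\|u_t+d_t\|^2$ and use each of these two bounds once. Since $1/\eta=65$, we obtain
$$\mathbb E_t\|w_t\|^2+64\,\mathbb E_t\|d_t\|^2\le(1-\eta\mu)\|u_t\|^2\le(1-\eta\mu)\|w_{t-1}\|^2.$$
By the choice of $m$, this implies $\mathbb E\|w_m\|^2\le\|w_0\|^2/64$. Summing over $t$ gives $\sum_t\mathbb E\|d_t\|^2\le\|w_0\|^2/64$.

The increments $e_t-e_{t-1}=d_t-\mathbb E_td_t$ are martingale differences, so $\mathbb E\|e_m-e_0\|^2\le\|w_0\|^2/64$. Since $R(x_m,s_m)=|w_m-e_m|$, Minkowski's inequality gives
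$$\big(\mathbb E\,R(x_m,s_m)^2\big)^{1/2}\le\tfrac14|w_0|+|e_0|.$$
The lemma follows from $|w_0|\le R(x_0,s_0)+|e_0|$. ∎
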